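# Deciding Rely-Guarantee Refinement for a Class of Polynomial Programs with Arbitrarily Many Threads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic refinement checking for concurrent programs must cope with unbounded data and with an unbounded number of threads. We give a decision procedure that handles both for identical threads with polynomial assignments to shared and local integer variables. We assume that concrete guards are polynomial disequations, that abstract guards and the coupling invariant are polynomial equations, and that the abstract thread has no silent cycles and makes no hidden choice of integers. Under these assumptions it is decidable whether a rely-guarantee refinement proof exists for every number of threads, even if proofs may use arbitrary auxiliary variables and intermediate programs. If so, one can compute a single two-step proof, with finitely many auxiliary integer variables, that works for every number of threads. If silent abstract steps do not write shared variables, weak simulation with thread-attributed actions for all numbers of threads is decidable as well. Without this last condition it is undecidable, even for finite-state threads.

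## 1 Introduction

Refinement transfers correctness from an abstract concurrent program to its implementation. Rely-guarantee reasoning [17,18] makes it possible to prove refinement one thread at a time. Zhang et al. [26] automated such proofs for infinite-state programs by modelling threads as succinct automata and computing simulations with an SMT solver.

Their method leaves three questions open. It treats a fixed collection of threads. Its fixed-point iteration has no termination guarantee. And when the check fails, a proof may still exist that uses other environment assumptions, auxiliary variables or intermediate programs. A complete method would settle whether *any* compositional proof exists, for every number of threads, and produce it. There is reason to doubt that this is possible: with unboundedly many threads, linearizability is undecidable even when each thread is finite-state [4].

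In this paper, we give such a method for a class of programs with nonlinear arithmetic. Threads have finite control, exchange integers with the outside through visible actions, and atomically assign polynomials to shared and local variables. Variables with finitely many values, such as locks and flags, may be tested freely. On unbounded data, the concrete thread may test disequations and the abstract thread may test equations. The abstract thread has no silent cycles, and it chooses no integers except those shown in its actions. The shared variables of the two programs are coupled by polynomial equations.

The development has two parts. The first describes the greatest simulations for all numbers of threads at once. A known finiteness theorem for symmetric ideals implies that they are determined by equations over $k$ threads, for some $k$. That theorem does not say when $k$ has been reached, and we prove a cutoff result that detects it. The second part turns equations over $k$ threads into assertions about a single thread. Both parts rest on one observation: it suffices to remember boundedly many threads by name, together with one linear subspace that covers all the others.

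For this class of programs, the contributions are as follows.

1. It is decidable whether rely-guarantee proofs exist for all numbers of threads (Theorems 1 and 2).
2. If they exist, there is a computable proof whose variables and quantifier-free assertions do not depend on the number of threads (Theorem 2).
3. Simulation remains decidable when any number of other abstract threads may help by taking silent read-only steps (Theorem 1). This decides weak simulation, with actions attributed to threads, whenever all abstract writes to shared variables are visible (Corollary 1).
4. Each of four relaxations leads to undecidability: helping by writes, concrete equations, abstract disequations, and silent abstract cycles (Theorem 3).

## 2 Related Work

*Simulations.* The proof rule studied here is that of Zhang et al. [26], which builds on RGSim [18]. CIVL [14] checks layered refinement proofs for unboundedly many threads, with the layers and invariants supplied by the user. These works do not decide whether a proof exists. Auxiliary variables go back to Owicki and Gries [24]. The classical completeness arguments expose the local states or histories of all threads, so their auxiliary state grows with the number of threads.

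*Parameterized Verification.* Bouajjani et al. [4] showed that linearizability for unboundedly many finite-state threads is undecidable, but decidable when linearization points are given. They later obtained decidability for data-independent implementations of particular data types [5]. Theorem 3(a) adapts the idea of their reduction and that of Jančar [16]. For finite-state threads without helping, our game can be read as a game on an alternating vector addition system, so decidability in that special case follows from [7]. Hoenicke et al. [15] study safety proofs whose assertions relate $k$ threads. The outer loop of our algorithm follows the cutoff detection of view abstraction [1].

*Polynomial Programs.* Müller-Olm and Seidl [22] verify polynomial identities of sequential programs with disequality guards by propagating ideals backwards. Goubault-Larrecq [12] applies Noetherian spaces to polynomial games with a fixed number of variables. Lemma 2(a) is an instance of this method. The finiteness theorem we use is due to Cohen [6] and was rediscovered in [2,13]. Ghosh and Lasota [10] and Ghosh and Lopez [11] generalize it and decide zeroness for weighted register automata and orbit-finite polynomial automata. These are the closest decidability results with unboundedly many variables. They concern one-player problems, and they do not construct thread-modular proofs. The use of tensors in Lemma 5 is borrowed from algebraic proofs of Helly-type theorems [19].

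## 3 Polynomial Templates

### 3.1 Syntax and Semantics

A template describes one thread. It is a program graph as in [26], except that actions may carry integers. Each action symbol has an arity, and the silent action $\tau$ has arity $0$. We write $[n]$ for $\{1,\dots,n\}$.

**Definition 1.** *A template is a tuple $T=(Q,q_0,V_G,V_L,Init,Edge)$, where*

- *$Q$ is a finite set of locations and $q_0\in Q$ is initial;*
- *$V_G$ and $V_L$ are finite sets of global and local integer variables, with union $V$, and $Init$ gives each variable an initial value;*
- *$Edge$ is a finite set of edges $(q,u,\gamma,\sigma(t),f,q')$, where $u$ is a tuple of parameters.*

To execute such an edge at location $q$, a thread chooses integers $u$ that satisfy the guard $\gamma(V,u)$. In one atomic step it emits the action $\sigma(t(V,u))$, assigns $V:=f(V,u)$ and moves to $q'$. The edge is *read-only* if $f$ is the identity on $V_G$.

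**Definition 2.** *Suppose that every $t$ and $f$ is a tuple of polynomials with integer coefficients.*

- *The template is* concrete *if every guard has the form $p(V,u)\ne0$ for an integer polynomial $p$.*
- *The template is* abstract *if every guard is a conjunction of integer polynomial equations, $t=u$ on every edge, and there is no cycle of $\tau$-edges.*

The condition $t=u$ says that an abstract edge has no parameters besides the data of its action. An abstract input has no guard, and an abstract output of $p(V)$ has the guard $u=p(V)$. Abstract templates may choose nondeterministically between edges. Excluding silent cycles bounds the length of matching paths, which the algorithm of [26] also needs.

If a variable $z$ only takes values in a finite set $R$, the test $z\in R'$ is available on both sides. It can be written as $\prod_{r\in R\setminus R'}(z-r)\neq0$ or as $\prod_{r\in R'}(z-r)=0$. Different kinds of threads can be merged into one template that selects its kind by a first visible action.

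Unless stated otherwise, $C$ is a concrete template, $A$ is an abstract template, and $\iota$ is a conjunction of integer polynomial equations over their global variables.

*Example 1.* The threads below add inputs to a shared sum and report its square. The concrete thread maintains the square incrementally under a lock. The variables `x`, `z` and `lock` are global, and all variables start at $0$.

```
A: loop {                     C: loop {
     in(a);                        in(a);
     atomic { x := x+a;            atomic { await(lock=0); lock := 1 }
              r := x*x }           t := (2*x+a)*a;
     out(r)                        x := x+a;  z := z+t;  r := z;
   }                               lock := 0;
                                   out(r)
                                 }
```

Both templates satisfy Definition 2. The natural coupling invariant $\iota$ equates the two copies of `x`.

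Other tests can be handled soundly, though not completely. A branch on $p>0$ is replaced, in both templates, by a free choice between the visible actions $pos(p)$ and $nonpos(p)$. Matching actions then test equal values, so a simulation between the modified programs is also one between the originals.

### 3.2 Parallel Composition and Simulations

An *$n$-thread program* $P$ has a set $G$ of global states, sets $L_1,\dots,L_n$ of local states, and an initial configuration in $G\times L_1\times\dots\times L_n$. Each thread $i$ has a labelled transition relation on $G\times L_i$, and the threads interleave. These sets and relations are arbitrary. For a template $T$ and $n\geq1$, the program $T^n$ consists of $n$ copies of $T$ sharing $V_G$.

**Definition 3.** *Let $P,\widehat P$ be $n$-thread programs and let $\iota\subseteq G\times\widehat G$. A* weak simulation *is a relation $\theta$ between their configurations that contains the initial pair, implies $\iota$, and has the following property. If $(z,\hat z)\in\theta$ and thread $i$ takes a step labelled $\alpha$ from $z$ to $z'$, then there is a run from $\hat z$ to some $\hat z'$ with $(z',\hat z')\in\theta$. This run consists of silent steps and, if $\alpha\neq\tau$, one step of thread $i$ labelled $\alpha$.*

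*The simulation is* local *if these runs can be chosen to use only thread $i$. For $\widehat P=A^n$, it is* read-helping *if they can be chosen so that the other threads use only read-only edges.*

We write $\preceq^\iota_{w}$, $\preceq^\iota_{loc}$ and $\preceq^\iota_{rd}$ for the existence of the three kinds of simulation. In all three, a visible action is attributed to the thread that performs it. Read-helping lets a read-only operation take effect during a step of another thread.

The next definition is the compositional rule of [26, Definitions 2 and 6]. We state it for $n$ threads, with trivial location invariants and with environments that do not depend on the location.

**Definition 4.** *There is a* rely-guarantee step *$P\sqsubseteq^\iota\widehat P$ if there are relations $Env_i\subseteq G^2$, $\widehat{Env}_i\subseteq\widehat G^2$ and $\theta_i\subseteq(G\times L_i)\times(\widehat G\times\widehat L_i)$ such that, for all $i\in[n]$:*

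1. *every transition of a thread $j\ne i$ changes the global state according to $Env_i$ in $P$, and according to $\widehat{Env}_i$ in $\widehat P$;*
2. *$\theta_i$ contains the initial pair and implies $\iota$;*
3. *if $((g,l),(\hat g,\hat l))\in\theta_i$, $(g,g')\in Env_i$, $(\hat g,\hat g')\in\widehat{Env}_i^{\,*}$ and $\iota(g',\hat g')$, then $((g',l),(\hat g',\hat l))\in\theta_i$;*
4. *from a pair in $\theta_i$, every step $\alpha$ of thread $i$ of $P$ is matched by steps $\tau^*\alpha\tau^*$ of thread $i$ of $\widehat P$ (by $\tau^*$ if $\alpha=\tau$), ending in $\theta_i$.*

*A* rely-guarantee proof *for $(P,\widehat P,\iota)$ is a chain $P=P_0\sqsubseteq^{\iota_1}\cdots\sqsubseteq^{\iota_r}P_r=\widehat P$ in which the relational composition of $\iota_1,\dots,\iota_r$ is contained in $\iota$.*

We allow chains because, as [26] points out, simulation between open automata is not transitive. The intermediate programs are unrestricted, so they may carry any auxiliary state.

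**Lemma 1.** *If $(P,\widehat P,\iota)$ has a rely-guarantee proof, then $P\preceq_{loc}^\iota\widehat P$.*

*Proof.* For one step, relate two configurations if their $i$-th projections are in $\theta_i$ for every $i$. Condition 4 matches a step of thread $j$ using only thread $j$, and preserves $\theta_j$. By Condition 2, $\iota$ holds afterwards. Conditions 1 and 3 then preserve every other $\theta_i$. For a chain, observe that the relational composition of local simulations is a local simulation. ∎

## 4 Compositional Reasoning for Polynomial Templates

Throughout this section we fix $C$, $A$, $\iota$ and a mode $*\in\{loc,rd\}$.

### 4.1 Greatest Simulations

We describe simulation as a game. Number the locations by integers, and let $K$ be $\mathbb Z$ or $\mathbb C$. A *position* with $n$ threads is a tuple
$$x=(s;y_1,\dots,y_n)\in K^m\times(K^d)^n .$$
Here $s$ lists the global variables of both templates, and $y_i$ lists the two locations and all local variables of thread $i$. The initial position is $x^0_n=(s^0;y^0,\dots,y^0)$.

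A *challenge* $(i,e,u)$ consists of a thread, a concrete edge, and values in $K$ for its parameters. Let $g_e$ be the guard polynomial of $e$ multiplied by $\prod_q(pc-q)$, where $pc$ is the concrete location and $q$ ranges over the locations other than the source of $e$. The challenge is *legal* if $g_e(s,y_i,u)\ne0$.

A *reply* has two parts.

- The first is a path $\pi$ of abstract edges for thread $i$. Its labels are $\tau^*\sigma\tau^*$ if $e$ has the visible symbol $\sigma$, and $\tau^*$ otherwise. The visible edge receives the data emitted by $e$.
- The second is a *side move* for every $j\ne i$. In mode $loc$ it is empty. In mode $rd$ it is a possibly empty path of read-only $\tau$-edges, together with an interleaving of that path with $\pi$.

Since $A$ has no silent cycles, there are computable bounds $b,c\ge1$, independent of $n$, on the number of paths $\pi$ and on the number of side moves of one thread for each $\pi$. A path or side move is *enabled* if it starts at the current location and its guards hold along the way. This is a conjunction of polynomial equations. The position after the challenge and the reply is a polynomial function of $(x,u)$. Side moves do not change global variables, so the following holds.

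> **Independence.** Given $e$ and $\pi$, the enabledness of $\pi$ and the new values of $s$ and $y_i$ depend only on $(s,y_i,u)$. The enabledness and effect of a side move of $j$ depend only on $(s,y_i,u,y_j)$, and it changes only $y_j$.

For a set $X$ of positions, let $Pre(X)$ consist of the positions that satisfy $\iota$ and from which every legal challenge has an enabled reply leading into $X$. Let $W_n(K)$ be the greatest set $X$ of $n$-thread positions with $X\subseteq Pre(X)$. Integer plays from $x^0_n$ visit only pairs of actual configurations. Hence $C^n\preceq_*^\iota A^n$ iff $x_n^0\in W_n(\mathbb Z)$.

We write $W_n$ for $W_n(\mathbb C)$. For an injection $\varphi:[k]\to[n]$, let $x\circ\varphi=(s;y_{\varphi(1)},\dots,y_{\varphi(k)})$.

**Lemma 2.**

*(a) $W_n$ is the zero set of a computable finite set of integer polynomials, and $C^n\preceq^\iota_*A^n$ iff $x^0_n\in W_n$.*

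*(b) If $x\in W_n$ and $\varphi:[k]\to[n]$ is injective, then $x\circ\varphi\in W_k$.*

*Proof.* (a) Let $E$ be a finite set of integer polynomials, with zero set $Z_K(E)$. Fix $i$ and $e$. For each of the finitely many replies $r$, let $E_r$ consist of the enabling equations of $r$ and the members of $E$ composed with the update of $r$. The challenge $(i,e,u)$ is illegal or has an enabled reply into $Z_K(E)$ iff all products
$$g_e\cdot\prod_r p_r\qquad(p_r\in E_r\text{ for each }r)$$
vanish at $(x,u)$. Since $K$ is an infinite integral domain, this holds for all $u$ iff the coefficients of these products, as polynomials in $u$, vanish at $x$. Collect these coefficients for all $i$ and $e$, together with the equations of $\iota$, into a set $pre(E)$. Then $Pre(Z_K(E))=Z_K(pre(E))$ for both choices of $K$.

Put $E^0=\emptyset$ and $E^{t+1}=E^t\cup pre(E^t)$. By induction, $W_n(K)\subseteq Z_K(E^t)$. By Hilbert's basis theorem, $E^t$ and $E^{t+1}$ generate the same ideal over $\mathbb Q$ for some $t$, and Gröbner bases detect this [8]. For that $t$ we have $Z_K(E^t)\subseteq Pre(Z_K(E^t))$. So $W_n(K)=Z_K(E^t)$ for both $K$, which proves (a).

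(b) A legal challenge to thread $i$ in $x\circ\varphi$ is a legal challenge to thread $\varphi(i)$ in $x$. Take a reply that stays in $W_n$ and discard the side moves outside the image of $\varphi$. By independence, what remains is an enabled reply in $x\circ\varphi$. Thus the set $\{x\circ\varphi\mid x\in W_n\}$ is contained in its own $Pre$, and hence in $W_k$. ∎

We use the following known result [6,2,13]. For this formulation, see [23] and [9, Theorem 3.1.3].

**Proposition 1.** *For $n\geq1$, let $I_n$ be an ideal of $\mathbb C[s,y_1,\dots,y_n]$. Suppose that for every injection $\varphi:[k]\to[n]$, the substitution $y_j\mapsto y_{\varphi(j)}$ maps $I_k$ into $I_n$. Then there is a $k$ such that every $I_n$ with $n\ge k$ is generated by the images of $I_k$.*

For $n\ge k$, define
$$X^k_n=\{x\mid x\circ\varphi\in W_k\text{ for all injections }\varphi:[k]\to[n]\}.$$
Lemma 2(b) gives $W_n\subseteq X^k_n$.

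**Lemma 3.** *There is a $k$ such that $W_n=X_n^k$ for all $n\ge k$.*

*Proof.* Let $I_n$ be the ideal of polynomials vanishing on $W_n$. By Lemma 2(b), Proposition 1 applies. By Lemma 2(a), $W_n$ is the zero set of $I_n$, and the zero set of the images of $I_k$ is $X_n^k$. ∎

### 4.2 Summaries of Threads

Fix any $k\geq 1$ and a finite set $F$ of integer polynomials with zero set $W_k$. We write $X_n$ for $X^k_n$. Let $\delta$ bound the degree of the members of $F$ in each block $y_j$. Let $v(y)\in\mathbb C^D$ be the vector of all monomials in $y$ of degree at most $\delta$, so that $D=\binom{d+\delta}{d}$. Every $f\in F$ can be written as
$$f(s;y_1,\dots,y_k)=\tilde f(s;v(y_1),\dots,v(y_k)),$$
where $\tilde f$ is linear in each of its last $k$ arguments.

A summary records some threads individually and covers the rest by a subspace.

**Definition 5.** *A* summary *is a pair $(N,U)$, where $N$ is a finite partial map from thread indices to $\mathbb C^d$ and $U$ is a subspace of $\mathbb C^D$. The indices in $\operatorname{dom}N$ are* named.

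- *A tuple $(w_1,\dots,w_k)$ is* admissible *if some of its entries are the vectors $v(N(j))$ for pairwise distinct named indices $j$, and all remaining entries lie in $U$.*
- *The summary is* valid at $s$ *if $\tilde f(s;w_1,\dots,w_k)=0$ for all $f\in F$ and all admissible tuples.*
- *Thread $i$ in state $y$* fits *the summary if either $i$ is named and $N(i)=y$, or $i$ is not named and $v(y)\in U$.*

Two facts are immediate for a position $x=(s;y_1,\dots,y_n)$ with $n\geq k$.

- **(S1)** If all threads of $x$ fit a summary that is valid at $s$, then $x\in X_n$.
- **(S2)** If $x\in X_n$, then the summary that names all threads of $x$ and has $U=\{0\}$ is valid at $s$.

To *release* a named index $j$ is to remove it from $N$ and add $v(N(j))$ to the generators of $U$. Every thread that fitted before still fits. Validity can be lost, because the released vector may now occur several times in one tuple. The next lemma shows that few names are ever needed.

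**Lemma 4.** *If a summary is valid at $s$ and has more than $kD$ named indices, then one of them can be released so that the result is valid at $s$.*

*Proof.* Choose disjoint sets $B_1,\dots,B_k$ of named indices in turn. At stage $t$, let $B_t$ index a basis of the span of those vectors $v(N(j))$ whose indices have not yet been used. Each $B_t$ has at most $D$ elements, so some named index $j$ is never used. Its vector $w=v(N(j))$ lies in the span of the vectors of each $B_t$. Release $j$.

By multilinearity, it suffices to check tuples that consist of vectors from the old $U$, vectors of distinct named indices other than $j$, and some number $p$ of copies of $w$. At most $k-p$ named indices other than $j$ occur in such a tuple. So at least $p$ of the sets $B_t$ contain none of them. Expand each copy of $w$ in a different one of these $p$ bases. This expresses the value of $\tilde f$ as a linear combination of its values on tuples that are admissible for the old summary. All these values are zero. ∎

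*Example 2.* Both components of a summary are needed. Let $y=(p,q)$ and $k=2$. For the equation $p_1q_2=p_2q_1$, any number of threads on the line $q=2p$ fit a valid summary without names, where $U$ is spanned by $v(0,0)$ and $v(1,2)$. The equation $p_1p_2=0$ expresses mutual exclusion. Here a thread with $p\ne0$ can never be released, since validity would then require $p^2=0$.

### 4.3 A Cutoff for Simulations

With helping, a reply makes a choice for each of the $n$ threads, and the equations in $F$ couple these choices. We show that boundedly many threads determine whether a consistent choice exists. Put
$$h=(kD+1)D^c,\qquad n_0=1+bh .$$
Note that $n_0\geq k$. Given $s$ and sets $Y_1,\dots,Y_n\subseteq\mathbb C^d$, call a set $J\subseteq[n]$ with $|J|\ge k$ *solvable* if there are $y_j\in Y_j$, for $j\in J$, such that $(s;(y_j)_{j\in J})\in X_{|J|}$.

**Lemma 5.** *Suppose that $1\le|Y_j|\le c$ for all $j\in[n]$. Then there is a set $J_0\subseteq[n]$ with $|J_0|\le h$ such that, if some $J\supseteq J_0$ is solvable, then $[n]$ is solvable.*

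*Proof.* List $Y_j$ as $y_{j1},\dots,y_{jc}$, with repetitions if necessary, and put
$$w_j=v(y_{j1})\otimes\dots\otimes v(y_{jc})\in(\mathbb C^D)^{\otimes c}.$$
For a subspace $U$ of $\mathbb C^D$, let $U^\sharp$ be the kernel of the linear map $(\mathbb C^D)^{\otimes c}\to(\mathbb C^D/U)^{\otimes c}$. A tensor product of vectors is zero iff one factor is zero. Therefore
$$w_j\in U^\sharp\iff v(y)\in U\text{ for some }y\in Y_j.\tag{1}$$

Choose disjoint sets $B_1,\dots,B_{kD+1}\subseteq[n]$ in turn, where $B_t$ indexes a basis of the span of those $w_j$ whose indices have not yet been used. Let $J_0$ be their union. Then $|J_0|\le h$, and every $w_j$ with $j\notin J_0$ lies in the span of the tensors of each $B_t$.

Let $(y_j)_{j\in J}$ solve some $J\supseteq J_0$. By (S2) and repeated use of Lemma 4, these threads fit a summary $(N,U)$ that is valid at $s$ and has at most $kD$ named indices, all in $J$. Some $B_t$ contains no named index. For $j\in B_t$ we have $v(y_j)\in U$, so $w_j\in U^\sharp$ by (1). Since $U^\sharp$ is a subspace, it contains $w_j$ for every $j\notin J$. By (1), for each such $j$ we can choose $y_j\in Y_j$ with $v(y_j)\in U$. Now all $n$ threads fit $(N,U)$, and (S1) shows that $[n]$ is solvable. ∎

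This gives a finite test for whether $k$ is large enough.

**Lemma 6.** *If $X_{n_0}\subseteq W_{n_0}$, then $X_n=W_n$ for all $n\ge n_0$.*

*Proof.* It suffices to show $X_n\subseteq Pre(X_n)$. Let $x\in X_n$. It satisfies $\iota$, because its restrictions lie in $W_k$. Let $(i,e,u)$ be a legal challenge.

Each enabled path $\pi$ determines a new global part $s^\pi$. Let $Y_i^\pi$ contain just the new state of thread $i$. For $j\ne i$, let $Y^\pi_j$ be the set of results of the enabled side moves of $j$. It is nonempty, since the empty move is enabled. Lemma 5, applied to $s^\pi$ and these sets, yields a set $J_0^\pi$.

Choose $J\subseteq[n]$ of size $n_0$ that contains $i$ and all the sets $J_0^\pi$. The restriction of $x$ to $J$ lies in $X_{n_0}\subseteq W_{n_0}$. So in this restriction the challenge has an enabled reply that leads into $W_{n_0}\subseteq X_{n_0}$. Let $\pi$ be its path. By independence, $\pi$ is enabled in $x$, and $J$ is solvable for $s^\pi$ and the sets $Y^\pi_j$. By Lemma 5, $[n]$ is solvable. By independence again, a solution is the result of an enabled reply in $x$, and it lies in $X_n$. ∎

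## 5 Automatic Verification of Polynomial Templates

### 5.1 Refinement Checking

Algorithm 1 increases $k$ until it finds a counterexample or passes the test of Lemma 6.

---

**Algorithm 1:** Checking Simulation for All Numbers of Threads

**Input:** $C$, $A$, $\iota$ and a mode $*\in\{loc,rd\}$.

For $k=1,2,\dots$ do:

1. Compute a finite set $F$ of polynomials with zero set $W_k$.
2. If $x^0_k\notin W_k$, return *No* and $k$.
3. Compute $D$ and $n_0$ from $F$, and compute polynomials with zero set $W_{n_0}$.
4. If $X^k_{n_0}\subseteq W_{n_0}$, return *Yes* and $F$.

---

**Theorem 1.** *Let $C$ be a concrete template, $A$ an abstract template, $\iota$ a conjunction of polynomial equations over their global variables, and $*\in\{loc,rd\}$. Algorithm 1 terminates. It returns* Yes *iff $C^n\preceq_*^\iota A^n$ for all $n\ge1$. Otherwise it returns the least $n$ for which the simulation fails.*

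*Proof.* Steps 1 to 3 are effective by Lemma 2(a). Step 4 compares two complex zero sets given by integer polynomials. By the Nullstellensatz it reduces to radical membership, which is decidable [8]. The loop stops at the latest at the $k$ of Lemma 3.

If the answer is *No*, Lemma 2(a) shows that the simulation fails for $k$ threads and holds for all smaller numbers. If the answer is *Yes*, then $x^0_k\in W_k$, so $x_n^0\in X^k_n$ for all $n\geq k$. Lemma 6 gives $x^0_n\in W_n$ for all $n\ge n_0$, and Lemma 2(b) extends this to smaller $n$. ∎

If all silent edges of $A$ are read-only, every weak simulation is read-helping.

**Corollary 1.** *For $C$, $A$ and $\iota$ as in Theorem 1, where all silent edges of $A$ are read-only, it is decidable whether $C^n\preceq^\iota_wA^n$ for all $n\geq1$.*

### 5.2 Generation of Rely-Guarantee Proofs

The equations in $F$ relate the local states of $k$ threads, whereas Definition 4 lets an assertion mention only one. We bridge this gap by keeping a summary in auxiliary global variables.

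Suppose that Algorithm 1 has returned *Yes* in mode $loc$, with $k$, $F$, $D$ and $n_0$. A *ghost state* is a pair $(N,S)$. Here $N$ maps at most $kD$ thread indices to $\mathbb Z^d$, and $S$ is a nonempty list of *samples* in $\mathbb Z^d$ whose vectors $v(y)$ are linearly independent. It represents the summary $(N,\operatorname{span}v(S))$. Since $S$ has at most $D$ entries, a ghost state can be stored in
$$kD(d+1)+Dd+1$$
integer variables. We write $Fit_i(s,N,S,y)$ if this summary is valid at $s$ and thread $i$ in state $y$ fits it.

The next lemma shows that the moving thread can choose its reply, and update the ghost state, without seeing the local variables of any other thread.

**Lemma 7.** *A ghost state can be valid at $s$ only if $\iota(s)$ holds. Suppose that $Fit_i(s,N,S,y)$ holds and that $(i,e,u)$ is a legal challenge, with $s$, $y$ and $u$ integral. Then there are an enabled path $\pi$, with result $(s',y')$, and a ghost state $(N',S')$ such that $Fit_i(s',N',S',y')$. The new ghost state arises by setting $N(i):=y'$ and then releasing at most one index, whose state is appended to $S$ if it enlarges the span.*

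*Proof.* For any finite $N$ and nonempty $S$, form the *model position* with global part $s$, one thread for each named index, and $n_0$ copies of each sample. Let $n'\ge n_0$ be its number of threads. We claim that the summary is valid at $s$ iff the model position lies in $X_{n'}$.

In one direction, any $k$ distinct threads of the model position give an admissible tuple. In the other, multilinearity lets us take the entries from $\operatorname{span}v(S)$ to be vectors of samples. The tuple is then realized by distinct threads, since $n_0\ge k$. This proves the claim. By Lemma 6 we have $X_{n'}=W_{n'}$, so validity implies $\iota(s)$.

Now assume $Fit_i(s,N,S,y)$. If $i$ is not named, set $N(i):=y$. This preserves validity, because $v(y)\in\operatorname{span}v(S)$. The model position then lies in $W_{n'}$. Apply the challenge to the thread that represents $i$, and take an enabled reply $\pi$ that stays in $W_{n'}$. In mode $loc$ no other thread moves. So the result is the model position of $(N[i\mapsto y'],S)$ at $s'$, and this summary is valid at $s'$. Thread $i$ fits it in state $y'$. If it has $kD+1$ named indices, release one by Lemma 4. ∎

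**Theorem 2.** *Let $C$ be a concrete template, $A$ an abstract template, and $\iota$ a conjunction of polynomial equations over their global variables. The following are equivalent.*

1. *For every $n$, the triple $(C^n,A^n,\iota)$ has a rely-guarantee proof.*
2. *For every $n$, $C^n\preceq^\iota_{loc}A^n$.*
3. *There is a thread $M$, with finitely many global and local integer variables and with access to its own index $i$, such that $C^n\sqsubseteq^{\iota_1}M^n\sqsubseteq^{\iota_2}A^n$ is a rely-guarantee proof for $(C^n,A^n,\iota)$ for every $n$. The transitions of $M$ and all relations in the proof are defined by Boolean combinations of polynomial equations that do not depend on $n$.*

*It is decidable whether these statements hold. If they do, $M$ and the proof can be computed.*

*Proof.* Statement 3 trivially implies 1, and 1 implies 2 by Lemma 1. Statement 2 is decidable by Theorem 1. Assume 2, so that Algorithm 1 returns *Yes* in mode $loc$.

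*The thread $M$.* Its global state is $(s,N,S)$, where $(N,S)$ is a ghost state. Its local state $y$ is a pair of local states of $C$ and $A$. Initially $s=s^0$, $y=y^0$, $N=\emptyset$ and $S=[y^0]$. Since $x_k^0\in W_k$, every $Fit_i$ holds initially.

Thread $i$ has transitions only from states that satisfy $Fit_i$. It has one for every legal challenge $(i,e,u)$. This transition emits the action of the concrete edge and performs the update of Lemma 7. There are finitely many candidates for the path and for the slot to be released, and we take the first successful one in a fixed order.

*Environments.* For $C^n$ and $A^n$, take all environment relations to be universal. For $M^n$, let $Env_i$ relate $(s,N,S)$ to $(s',N',S')$ if:

- $(N',S')$ is valid at $s'$, and $S$ is a prefix of $S'$;
- if $i\in\operatorname{dom}N$, then thread $i$ in state $N(i)$ fits $(N',S')$;
- if $i\notin\operatorname{dom}N$, then $i\notin\operatorname{dom}N'$.

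By Lemma 7, every transition of a thread $j\ne i$ satisfies $Env_i$. This gives Condition 1 of Definition 4 for both steps. By its definition, $Env_i$ preserves $Fit_i(\cdot,y)$ for every $y$, and hence so does $Env_i^*$.

*The step from $C^n$ to $M^n$.* Let $\iota_1$ say that the global state of $C^n$ is the concrete half of $s$. Let $\theta_i$ say that $\iota_1$ holds, that the local state of the concrete thread is the concrete half of $y$, and that $Fit_i$ holds. Condition 2 is clear. Condition 3 holds because $Env_i^*$ preserves $Fit_i$. Condition 4 is Lemma 7.

*The step from $M^n$ to $A^n$.* Let $\iota_2$ say that $\iota(s)$ holds and that the global state of $A^n$ is the abstract half of $s$. Let $\theta_i$ say that $\iota_2$ holds and that the local state of the abstract thread is the abstract half of $y$. Conditions 2 and 3 are immediate. For Condition 4, a transition of $M$ is matched by the path $\pi$ it contains, and $\iota(s')$ holds by Lemma 7. The composition of $\iota_1$ and $\iota_2$ is contained in $\iota$.

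*Definability.* Split into cases according to the occupied slots of $N$ and the length of $S$. In each case, validity is a finite conjunction of instances of $F$ on named states and samples. Linear independence and membership in $\operatorname{span}v(S)$ are expressed by minors. Everything else is a finite case distinction over polynomial equations and polynomial updates. These formulas are computable from $F$ and the input, and they do not mention $n$. ∎

The implication from 1 to 2 uses only Lemma 1. So Theorem 2 remains true if proofs may also use any other rule that yields local simulations.

### 5.3 Limits of Automatic Verification

The restrictions on helping, on guards and on silent cycles cannot simply be dropped. The proof of the following theorem is in Appendix A.

**Theorem 3.** *Let $\iota=true$.*

*(a) For a concrete template $C$ and an abstract template $A$, it is undecidable whether $C^n\preceq^\iota_wA^n$ for all $n$, even if all variables take finitely many values.*

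*(b) For each of the three kinds of simulation, the corresponding problem is undecidable if Definition 2 is relaxed in any one of these ways: concrete guards may also be equations; abstract guards may also be disequations; the abstract template may have silent cycles.*

The decidable problems are expensive. All our proofs remain valid with $\mathbb Q$ in place of $\mathbb Z$. Over $\mathbb Q$, the problem of Theorem 1 contains zeroness of polynomial automata: the concrete thread runs the automaton on local variables and outputs its value, and the abstract thread can output only $0$. That problem has no primitive recursive algorithm [3].

## 6 Conclusions and Future Work

For the polynomial templates of Definition 2 and equational coupling invariants, the search for rely-guarantee refinement proofs can be automated completely. One algorithm decides whether proofs exist for all numbers of threads. When they do, it supplies the auxiliary variables, the environment assumptions and the simulation relations of a single uniform proof. The same algorithm decides simulation with read-only helping.

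The algorithm has not been implemented, and the bound $n_0$ is large. It would be useful to find smaller cutoffs for subclasses such as affine programs, and to identify restricted uses of compare-and-swap on unbounded data that preserve decidability.

## References

1. Abdulla, P.A., Haziza, F., Holík, L.: All for the price of few. VMCAI (2013)
2. Aschenbrenner, M., Hillar, C.J.: Finite generation of symmetric ideals. Trans. Amer. Math. Soc. 359 (2007)
3. Benedikt, M., Duff, T., Sharad, A., Worrell, J.: Polynomial automata: zeroness and applications. LICS (2017)
4. Bouajjani, A., Emmi, M., Enea, C., Hamza, J.: Verifying concurrent programs against sequential specifications. ESOP (2013)
5. Bouajjani, A., Emmi, M., Enea, C., Hamza, J.: On reducing linearizability to state reachability. ICALP (2015)
6. Cohen, D.E.: Closure relations, Buchberger's algorithm, and polynomials in infinitely many variables. In: Computation Theory and Logic (1987)
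7. Courtois, J.-B., Schmitz, S.: Alternating vector addition systems with states. MFCS (2014)
8. Cox, D., Little, J., O'Shea, D.: Ideals, Varieties, and Algorithms. Springer
9. Draisma, J., Eggermont, R.H., Farooq, A., Meier, L.: Image closure of symmetric wide-matrix varieties. arXiv:2212.12458
10. Ghosh, A., Lasota, S.: Equivariant ideals of polynomials. LICS (2024), arXiv:2402.17604
11. Ghosh, A., Lopez, A.: Computability of equivariant Gröbner bases. arXiv:2507.08990
12. Goubault-Larrecq, J.: Noetherian spaces in verification. ICALP (2010)
13. Hillar, C.J., Sullivant, S.: Finite Gröbner bases in infinite dimensional polynomial rings and applications. Adv. Math. 229 (2012)
14. Hawblitzel, C., Petrank, E., Qadeer, S., Tasiran, S.: Automated and modular refinement reasoning for concurrent programs. CAV (2015)
15. Hoenicke, J., Majumdar, R., Podelski, A.: Thread modularity at many levels. POPL (2017)
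16. Jančar, P.: Undecidability of bisimilarity for Petri nets and some related problems. Theor. Comput. Sci. 148 (1995)
17. Jones, C.B.: Tentative steps toward a development method for interfering programs. ACM TOPLAS 5 (1983)
18. Liang, H., Feng, X., Fu, M.: A rely-guarantee-based simulation for verifying concurrent program transformations. POPL (2012)
19. Lovász, L.: Flats in matroids and geometric graphs. In: Combinatorial Surveys (1977)
20. Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)
21. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
22. Müller-Olm, M., Seidl, H.: Computing polynomial program invariants. Inf. Process. Lett. 91 (2004)
23. Nagel, U., Römer, T.: FI- and OI-modules with varying coefficients. J. Algebra 535 (2019)
24. Owicki, S., Gries, D.: An axiomatic proof technique for parallel programs I. Acta Informatica 6 (1976)
25. German, S.M., Sistla, A.P.: Reasoning about systems with many processes. J. ACM 39 (1992)
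26. Zhang, F., Zhao, Y., Sanán, D., Liu, Y., Tiu, A., Lin, S.-W., Sun, J.: Compositional reasoning for shared-variable concurrent programs. arXiv:1611.00574

## A Proof of Theorem 3

### A.1 Helping by Writes

We reduce from halting of deterministic two-counter machines started with both counters zero [21]. As is usual for identical processes [25], counter $j$ is represented by the number of threads at a location $\ell_j$. Threads start at a location $idle$, and a global variable $z$ holds the current instruction. Both templates have the following edges for instruction $p$, each guarded by $z=p$.

- If $p$ increments counter $j$ and goes to $p'$, there is an edge from $idle$ to $\ell_j$ with action $inc_p$ and update $z:=p'$.
- If $p$ goes to $p'$ when counter $j$ is zero, and otherwise decrements it and goes to $p''$, there are two edges. One is a loop at $idle$ with action $zero_p$ and update $z:=p'$. The other goes from $\ell_j$ to $idle$ with action $dec_p$ and update $z:=p''$.

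The concrete template also has a loop at $idle$ with action $halt$, enabled at the halting instruction. The abstract template has three new values $?_1,?_2,\top$ for $z$, a new location $done$, and these further edges:

- for each test $p$ of counter $j$, a second $zero_p$ loop at $idle$, guarded by $z=p$, with update $z:={?_j}$;
- a silent edge from $\ell_j$ to $done$, guarded by $z={?_j}$, with update $z:=\top$;
- for each location and each visible action, a loop guarded by $z=\top$.

Since $z$ takes finitely many values, both templates can be written as in Definition 2.

Suppose that the machine does not halt, and fix $n$. The abstract program copies the concrete one as long as every $zero_p$ is taken with the tested counter at zero. During this time the run follows the machine, so $halt$ does not occur. If $zero_p$ is taken while some thread is at the tested location $\ell_j$, the abstract program uses the second $zero_p$ edge, and that thread silently sets $z:=\top$. From then on every action can be matched. Thus $C^n\preceq_wA^n$.

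Suppose that the machine halts. Take $n$ larger than every sum of counter values in its run, and let the concrete program follow that run and then emit $halt$. If the abstract program ever uses a second $zero_p$ edge, no thread is at $\ell_j$. Then $z$ remains $?_j$ and the next action cannot be matched. Otherwise the abstract program copies the run and cannot match $halt$. This proves (a).

### A.2 Guards and Silent Cycles

These reductions use only local variables, and they work for all three kinds of simulation.

If concrete guards may be equations, the concrete thread silently runs a two-counter machine and emits $halt$ when it stops. The abstract thread has no edges. Simulation holds iff the machine does not halt.

If abstract guards may be disequations, the concrete thread repeats an action $tick$ forever. The abstract thread executes one machine instruction per $tick$ and has no edge at the halting instruction. Again, simulation holds iff the machine does not halt.

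If silent abstract cycles are allowed, the concrete thread emits a single action $ok$. The abstract thread can silently increment and decrement its variables, and has an $ok$ edge guarded by $p(V_L)=0$. Simulation holds iff $p$ has an integer root, which is undecidable [20]. ∎
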